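# Policy Gradient Flows for the LQR in Closed Loop: Universality and Exponential Transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy gradient flow of the continuous-time linear quadratic regulator (LQR) moves smoothly through stabilizing gains and decreases their cost, and is therefore regarded as suitable for closed-loop use. We determine what it guarantees when its gain acts on the plant, assuming exact gradients and positive definite weights. First, every continuous finite-horizon schedule of stabilizing gains is reproduced, to any accuracy, by the gradient flow of the plant extended by lightly damped modes. Second, there are stable multi-input plants of order $n$, with polynomially bounded matrices and initial cost, on which the closed loop amplifies the state by $e^{cn}$, although no gain applied up to that time overshoots by more than one percent when held fixed. Third, the realized cost exceeds that of the initial gain by at most the exponential of a normalized optimality gap. This exponent is sharp up to a constant, already for four states, if the preconditioner may vary in time. Finally, when only the disturbance and reference couplings of a stable plant vary, the gradient flow can make the state diverge. In both the time-invariant and this time-varying setting, the natural gradient flow is safe at every speed.

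**Index Terms:** Linear quadratic regulator, policy optimization, gradient flow, data-driven control, time-varying systems

## I. Introduction

Policy optimization computes the LQR gain by descending the cost over the set of stabilizing gains. Since all intermediate gains are stabilizing, it is tempting to apply them to the plant while the optimization runs. Gießler, Thömmes, and Hohmann [1] derive data-driven gradient flows under a closed-loop (CL) and an integral reinforcement learning (IRL) parameterization. In their comparison of five solution approaches [1, Table III], the gradient flow is the only one rated fully capable of online operation. Policy iteration (PI) is rated as limited because its gain jumps.

For a time-invariant plant, the gain of the flow converges, so the state eventually decays. The open issue is the size of the preceding transient. We show that it can be exponential in the size of the problem, whereas PI never does worse than its initial gain. In terms of worst-case realized cost, the ranking in [1] is thus reversed.

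*Literature Review:* Global convergence of policy gradient methods for the LQR is established in [2]–[4]. These results concern the cost of each gain when it is held fixed. The same is true of recent work on flows that reach the stability boundary, under weak excitation [5] or in games [6]. Closed-loop guarantees for discrete-time adaptive gradient methods are given in [7], [8] under step size restrictions. A gradient flow is used as a dynamic controller for parameter-varying plants in [9].

A time-varying system can be unstable although all its frozen matrices are Hurwitz [10], and sufficiently slow variation prevents this [11]. These facts do not settle the present question, because the schedule of a gradient flow cannot be chosen freely. It is the steepest descent path of a gradient dominated function built from the Lyapunov matrices of the plant. To our knowledge, neither the schedules that such paths can realize nor the resulting transients have been determined. The safety of schemes with monotone value matrices is classical in substance [12], [13] and is included only for comparison.

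### A. Contributions

The results concern a family of flows with a parameter $p\in[0,1]$. The gradient flows of [1] have $p=1$, and the natural gradient flow has $p=0$.

1. We bound the realized cost independently of the speed of the flow (Theorem 1). For $p=1$ and time-varying preconditioners, the exponent of this bound is optimal up to a constant (Theorem 4).
2. For every $p>0$ and constant preconditioners, we prove that the flows realize arbitrary stabilizing gain schedules on extended plants (Theorem 2). This yields transients exponential in the state dimension on polynomially bounded multi-input problems (Theorem 3).
3. At every speed, we construct a time-varying tracking problem and an initial gain for which the gradient flow destabilizes a stable plant. The natural gradient flow is stable on all problems of that form (Theorem 5).

**Table I.** Worst-case ratio of the realized cost to the cost of the initial gain, for time-invariant plants. The gap $\Lambda$ and the problem size $\kappa$ are defined in Section III.

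| Method | Upper bound | Lower bound |
|---|---|---|
| PI, arbitrary switching times | $1$ | – |
| Natural gradient flow, any speed | $1$ | – |
| Flow with $0<p\le1$, constant preconditioner | $\exp(2\kappa^4)$ | $\exp(\kappa^{c})$, $c=c(p)>0$ |
| Flow with $p=1$, time-varying preconditioner | $\exp(\Lambda/4)$ | $\exp(c\Lambda)$ |

### B. Paper Organization

Section II defines the flows, and Section III proves the upper bounds. Section IV establishes universality, from which Section V derives exponential transients. Section VI treats time-varying problems. A discussion and a conclusion follow, and two lemmas are proved in the Appendix.

### C. Notation

The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. The symbol $\succeq$ denotes the semidefinite order, while $\ge$ between matrices is entrywise. The all-ones vector is $\mathbf 1$. The letters $c$ and $C$ denote positive constants that may change between statements. Constants hidden in $O(\cdot)$ are absolute.

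## II. Preliminaries

### A. Linear Quadratic Regulator

Consider a stabilizable system $\dot x=Ax+Bu$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and weights $Q\succ0$, $R\succ0$. Let $\mathcal K$ be the set of gains for which $A_K=A-BK$ is Hurwitz. For $K\in\mathcal K$, define $P_K$ and $Y_K$ by

$$A_K^\top P_K+P_KA_K+Q+K^\top RK=0,\qquad A_KY_K+Y_KA_K^\top+I=0. \tag{1}$$

The cost is $f_K=\operatorname{tr}P_K=\operatorname{tr}((Q+K^\top RK)Y_K)$. Its gradient is $2E_KY_K$, where $E_K=RK-B^\top P_K$. The sublevel sets of $f_K$ are compact, and $E_K$ vanishes only at the optimal gain $K^*$ [3]. We write $f^*$, $P^*$, and $Y^*$ for the values at $K^*$.

### B. Policy Gradient Flows in Closed Loop

For a speed $\alpha>0$, a continuous preconditioner $H(t)\succ0$, and $p\in[0,1]$, we study

$$\dot K=-2\alpha H E_KY_K^{\,p},\qquad K(0)=K_0\in\mathcal K. \tag{2}$$

By [1, Sec. VII], the IRL flow is (2) with $p=1$ and $H=I$. The gain of the CL flow satisfies (2) with $p=1$ and

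$$H=\tilde U(I-\tilde X^\dagger\tilde X)\tilde U^\top,$$

where $\tilde U$ and $\tilde X$ are the integrated input and state data. Hence, $H$ changes when the data set changes. Every $H\succ0$ has this form, as the choice $\tilde U=[H^{1/2}\;\;0]$, $\tilde X=[0\;\;I]$ shows. The case $p=0$, $H=I$ is the natural gradient flow [3].

Along (2),

$$\dot f_K=-4\alpha\operatorname{tr}\big(E_K^\top HE_K\,Y_K^{1+p}\big)\le0. \tag{3}$$

Thus, $K(t)$ stays in a compact subset of $\mathcal K$. The closed loop and its realized cost are

$$\dot x=A_{K(t)}x,\quad x(0)=x_0,\qquad J_\tau=\int_0^\tau \big(x^\top Qx+u^\top Ru\big)\,dt, \tag{4}$$

with $u=-K(t)x$. The benchmark is $x_0^\top P_{K_0}x_0$, the cost of never adapting.

## III. Upper Bounds on the Realized Cost

This section bounds $J_\tau$ by tracking the variation of the value matrix.

### A. Gradient Flows

**Theorem 1.** *Let $K(t)$ solve (2) on $[0,\tau]$, and define*

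$$y=\min_{t\in[0,\tau]}\lambda_{\min}(Y_{K(t)}),\qquad \Lambda=\frac{f_{K_0}-f^*}{y\,\lambda_{\min}(Q)}.$$

*Then*

$$J_\tau+x(\tau)^\top P_{K(\tau)}x(\tau)\le\exp\Big(\frac{p^2}{(1+p)^2}\,\Lambda\Big)\,x_0^\top P_{K_0}x_0. \tag{5}$$

*In particular, $J_\tau\le x_0^\top P_{K_0}x_0$ for $p=0$.*

*Proof.* We drop the subscript $K$ and set $\Xi=E^\top HE\succeq0$. Differentiating (1) gives

$$\dot P=-2\alpha\int_0^\infty e^{A_K^\top s}\,(Y^p\Xi+\Xi Y^p)\,e^{A_Ks}\,ds .$$

Since $(Y^p+y^pI)\,\Xi\,(Y^p+y^pI)\succeq0$,

$$-(Y^p\Xi+\Xi Y^p)\preceq\frac{(Y^p-y^pI)\,\Xi\,(Y^p-y^pI)}{2y^p}\preceq\frac{\operatorname{tr}\big(\Xi(Y^p-y^pI)^2\big)}{2y^p}\,I .$$

For $z\ge1$,

$$z^p-1=p\int_1^zv^{p-1}dv\le p\int_1^zv^{(p-1)/2}dv\le\frac{2p}{1+p}\,z^{(1+p)/2}.$$

We apply this inequality to the eigenvalues of $Y/y$. Together with (3) and $\int_0^\infty e^{A_K^\top s}e^{A_Ks}ds\preceq P/\lambda_{\min}(Q)$, it yields

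$$\dot P\preceq\frac{p^2}{(1+p)^2}\,\frac{-\dot f}{y\,\lambda_{\min}(Q)}\,P. \tag{6}$$

By (1), the derivative of $J_t+x^\top Px$ equals $x^\top\dot Px$. Grönwall's inequality gives (5). ∎

**Corollary 1.** *Let $Q=I$, $R=I$, and $\|A\|,\|B\|,f_{K_0}\le\kappa$ with $\kappa\ge1$.*

1. *The factor in (5) is at most $\exp(2\kappa^4)$.*
2. *Let $p=1$ and $H=I$. If $\alpha\le\kappa^{-10}/256$ or $\alpha\ge1500\,\kappa^{14}$, then $J_\tau\le2x_0^\top P_{K_0}x_0$ for all $\tau$.*

*Proof.* Both $P_K$ and $Y_K$ are bounded below by $I/(2\|A_K\|)$. Along the flow, this gives $\kappa\ge f_K\ge\|K\|^2/(2\kappa(1+\|K\|))$, so that $\|K\|\le3\kappa^2$. Hence, $P_K,Y_K\succeq y_0I$ with $y_0=1/(8\kappa^3)$. Therefore $\Lambda\le8\kappa^4$, which proves the first claim.

For small $\alpha$, the bounds $\|E_K\|\le4\kappa^2$ and $\operatorname{tr}Y_K\le\kappa$ give $-\dot f\le64\alpha\kappa^6$. By (6), $\dot P\preceq128\alpha\kappa^{10}I\preceq I/2$. Thus, $J_t/2+x^\top Px$ is nonincreasing.

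For large $\alpha$, we use the standard comparison formulas [2], [3]

$$\operatorname{tr}\big((K-K^*)Y_K(K-K^*)^\top\big)=f_K-f^*\le\operatorname{tr}\big(E_KY^*E_K^\top\big).$$

They imply $-\dot f\ge4\alpha y_0^2(f_K-f^*)/\kappa$, and hence $\int_0^\infty(f_K-f^*)\,dt\le\kappa^2/(4\alpha y_0^2)$. Moreover,

$$\tfrac{d}{dt}\big(J_t+x^\top P^*x\big)=|(K-K^*)x|^2\le y_0^{-2}(f_K-f^*)\,x^\top P^*x .$$

Consequently, $J_\tau\le\exp(1024\kappa^{14}/\alpha)\,x_0^\top P^*x_0\le2x_0^\top P_{K_0}x_0$. ∎

### B. Policy Iteration and Riccati Flow

The next statement follows from the monotonicity argument of [12], [13].

**Proposition 1.** *The bound $J_\tau\le x_0^\top P_{K_0}x_0$ holds if the PI iterates starting from $K_0\in\mathcal K$ are applied on arbitrary consecutive intervals. It also holds for $u=-R^{-1}B^\top P(t)x$, where*

$$\dot P=\alpha\,\mathcal R(P),\quad P(0)=P_{K_0},\qquad \mathcal R(P)=A^\top P+PA-PBR^{-1}B^\top P+Q .$$

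*Proof.* For PI, $J_t+x^\top P_Kx$ is constant between switches. It does not increase at a switch, since the value matrices decrease [12].

For the Riccati flow, $\mathcal R(P_{K_0})=-E_{K_0}^\top R^{-1}E_{K_0}\preceq0$. This sign persists because $\dot{\mathcal R}=\alpha(A_K^\top\mathcal R+\mathcal RA_K)$ with $K=R^{-1}B^\top P$. Hence, the derivative of $J_t+x^\top Px$ is $(1+\alpha)x^\top\mathcal Rx\le0$. Since the Riccati flow preserves $P\succeq0$, the claim follows. ∎

## IV. Universality of Policy Gradient Flows

This section shows that, for $p>0$, the flow can follow any schedule of stabilizing gains. A lightly damped mode dominates $Y_K$ and hence the motion of the gain. If this mode is not orthogonal to the remaining states, it also moves the gain that acts on them. In Sections IV and V, we set $Q=I$ and $R=I$.

### A. Extension by Lightly Damped Modes

Let $(A_0,B_0)$ be a system with $n_0$ states. Choose $\varepsilon\in(0,1)$, a matrix $G\in\mathbb R^{n_1\times n_0}$, a matrix $\Gamma\succ0$ of order $n_1$, and an orthogonal skew-symmetric matrix $\Omega$ that commutes with $\Gamma$. With $\Sigma=I+GG^\top$, we require

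$$\Sigma\Gamma^{-1}+\Gamma^{-1}\Sigma\succeq0 . \tag{7}$$

Condition (7) holds whenever $\|G\|^2\|\Gamma\|\|\Gamma^{-1}\|\le1$.

**Definition 1.** With $\omega=(1+\|B_0\|)/\varepsilon$ and $S=\omega\Omega-\varepsilon\Sigma\Gamma^{-1}$, the *extension* of $(A_0,B_0)$ is

$$A=\begin{bmatrix}A_0&0\\GA_0-SG&S\end{bmatrix},\qquad B=\begin{bmatrix}B_0\\GB_0\end{bmatrix}.$$

The extension consists of the decoupled systems $\dot\xi=A_0\xi+B_0u$ and $\dot w=Sw$, written in the coordinates $x=(\xi,\,G\xi+w)$. Since $S\Gamma+\Gamma S^\top=-2\varepsilon\Sigma$, the matrix $S$ is Hurwitz. This identity and (7) give

$$\int_0^\infty e^{St}\Sigma e^{S^\top t}dt=\frac{\Gamma}{2\varepsilon},\qquad\|e^{St}\|\le1 . \tag{8}$$

For a gain $K=[K_1\;\;K_2]$, define

$$V=\begin{bmatrix}I\\G\end{bmatrix},\qquad U=\begin{bmatrix}0\\I\end{bmatrix},\qquad F_K=A_0-B_0KV .$$

Then $A_KV=VF_K$. For $x_0=V\xi_0$, the solution of (4) is therefore

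$$x(t)=V\xi(t),\qquad\dot\xi=F_{K(t)}\,\xi . \tag{9}$$

**Lemma 1.** *There is an absolute constant $c_0$ with the following property. Let $\rho\ge2$ and $\varepsilon\le\rho^{-c_0}$. Suppose that $G$, $\Gamma$, $\Gamma^{-1}$, $K$, and $F_K$ have norm at most $\rho$, and that $\|e^{F_Kt}\|\le\rho e^{-t/\rho}$ for $t\ge0$. Then:*

1. *$A_K=T\operatorname{diag}(F_K,S)\,T^{-1}$, where $T=[V\;\;\;U+VX]$ for a matrix $X$ with $\|X\|\le2\rho\varepsilon$. In particular, $K\in\mathcal K$.*
2. *$\|2\varepsilon Y_K-U\Gamma U^\top\|\le\varepsilon\rho^{c_0}$.*
3. *For every $p\in(0,1]$,*

$$\big\|E_K(2\varepsilon Y_K)^p-KU\Gamma^pU^\top\big\|\le(1+\|B_0\|)\,\varepsilon^p\rho^{c_0}. \tag{10}$$

The proof is in Appendix A.

### B. Realization of Gain Schedules

**Theorem 2.** *Let $p\in(0,1]$, let $H\succ0$ be constant, and let $k:[0,\tau]\to\mathbb R^{m\times n_0}$ be continuous with $A_0-B_0k(s)$ Hurwitz for all $s$. For every $\delta\in(0,1)$, there are an extension of $(A_0,B_0)$ with $\|G\|\le\delta$, a gain $K_0\in\mathcal K$, and a speed $\alpha$ such that the solution of (2) satisfies*

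$$\|K(s)V-k(s)\|\le\delta,\qquad\|e^{A_{K(s)}t}\|\le(1+\delta)\max\{1,\|e^{F_{K(s)}t}\|\} \tag{11}$$

*for all $s\in[0,\tau]$ and $t\ge0$.*

*Suppose further that $k(s)=\sum_{i=0}^ds^ik_i$ with $d\ge1$. Let $\rho\ge2$ bound $n_0$, $m$, $\tau$, $1/\delta$, and the norms of $A_0$, $B_0$, $H$, $H^{-1}$, and all $k_i$. Let also $\|e^{(A_0-B_0k(s))t}\|\le\rho e^{-t/\rho}$. Then one can take $n=(2d+1)n_0$ and*

$$\|A\|,\ \|B\|,\ \|K_0\|,\ f_{K_0},\ \alpha,\ 1/\alpha\ \le\ \rho^C,$$

*where $C$ depends only on $p$ and $d$.*

*Proof.* By the Weierstrass theorem and the compactness of $[0,\tau]$, it suffices to treat polynomial schedules. The constants $C_1,C_2,C_3$ below are chosen in this order and depend only on $p$ and $d$.

Set $\delta_1=\rho^{-3}/4$. By Grönwall's inequality,

$$\|KV-k(s)\|\le2\delta_1\quad\Longrightarrow\quad\|e^{F_Kt}\|\le\rho e^{-t/(2\rho)} . \tag{12}$$

*Step 1: Approximation by exponentials.* Let $\gamma=\rho^{-C_1}$ and $r(s)=(\gamma H)^{-1}(I-e^{-\gamma Hs})$. Then $\|r(s)\|\le s$ and $\|r(s)-sI\|\le\gamma\|H\|s^2/2$. By the binomial formula,

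$$\hat k(s):=\sum_{i=0}^dr(s)^ik_i=\sum_{j=0}^de^{-j\gamma Hs}\,\hat k_j$$

for constant matrices $\hat k_j$, whose norms are bounded by a power of $\rho$. For large $C_1$, we have $\|\hat k(s)-k(s)\|\le\delta_1$ on $[0,\tau]$.

*Step 2: Choice of the extension.* Take $n_1=2dn_0$ and split $w$ into $d$ blocks of size $2n_0$. Let $\Gamma$ and $\Omega$ be block diagonal, and let $G$ be a block column, with blocks

$$\Gamma_j=(j\gamma)^{1/p}I,\qquad\Omega_j=\begin{bmatrix}0&-I\\I&0\end{bmatrix},\qquad G_j=\gamma\begin{bmatrix}I\\0\end{bmatrix},\qquad j=1,\dots,d .$$

For large $C_1$, we have $\|G\|=\gamma\sqrt d\le\min\{d^{-1/(2p)},\,1/(8\rho)\}$, so (7) holds. Define the reference gain

$$\hat K(s)=\big[\,\hat k_0\;\;\;\gamma^{-1}e^{-\gamma Hs}\hat k_1\;\;\;0\;\;\cdots\;\;\gamma^{-1}e^{-d\gamma Hs}\hat k_d\;\;\;0\,\big].$$

It satisfies $\hat K(s)V=\hat k(s)$ and $\frac{d}{ds}\hat K=-H\hat KU\Gamma^pU^\top$. None of these objects depends on $\varepsilon$.

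*Step 3: Comparison with the flow.* Let $K_0=\hat K(0)$ and $2\alpha=(2\varepsilon)^p$. Then (2) reads $\dot K=-HE_K(2\varepsilon Y_K)^p$.

As long as $\|K-\hat K\|_F\le\delta_1/2$, the premise of (12) holds. Lemma 1 then applies with $\rho^{C_2}$ in place of $\rho$. The linear map $K\mapsto-HKU\Gamma^pU^\top$ is negative semidefinite in the Frobenius inner product, so (10) gives

$$\|K(s)-\hat K(s)\|_F\le\tau\sqrt m\,\|H\|\,(1+\|B_0\|)\,\varepsilon^p\rho^{c_0C_2}.$$

For $\varepsilon=\rho^{-C_3}$ with $C_3$ large, the right-hand side is below $\delta_1/2$. By continuity, the estimate holds on all of $[0,\tau]$. This proves the first inequality in (11).

For large $C_3$, we also have $\|T-I\|\le\|G\|+2\|X\|\le1/(4\rho)$, and hence $\|T\|\|T^{-1}\|\le1+\delta$. The second inequality in (11) follows from Lemma 1 and (8). The size bounds follow from Definition 1, from $f_{K_0}\le(1+\|K_0\|^2)\operatorname{tr}Y_{K_0}$, and from the second claim of Lemma 1. ∎

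**Remark 1.** For $p=0$, the product $KV$ obeys a differential equation that does not involve the added modes, because $V^\top P_KV$ depends on $K$ only through $KV$. The coupling used in Theorem 2 is caused by the factor $Y_K^p$.

## V. Exponential Transients

This section proves the lower bounds in Table I.

### A. Constant Preconditioner

The exponent $C$ in Theorem 2 grows with the degree of the schedule. A schedule with many oscillations therefore does not yield a polynomially bounded problem. We use instead a schedule of degree two that moves a region of weak amplification along a transport chain.

Let $M\ge400$ and $N\ge1$ be integers, and let $m=MN+1$. Index the coordinates by $j=0,\dots,MN$, and let $Z$ be the matrix with ones on the first subdiagonal. Define

$$L(s)=(\ln M-M)I+MZ-\frac1M\operatorname{diag}\big((j-Ms)^2\big).$$

For fixed $s$, a pulse travels at speed $M$ and leaves the amplifying region near $j=Ms$ before it can grow appreciably. This frozen behavior is a discrete version of the convective instability model in [14]. When $s$ increases at unit rate, the region travels with the pulse.

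**Lemma 2.** *There are numbers $\chi_M\ge1$, independent of $N$, with $\chi_M\to1$ as $M\to\infty$, such that the following holds.*

1. *If $\chi_M\le2$ and $\|\Delta\|\le1/4$, then $\|e^{(L(s)+\Delta)t}\|\le\chi_Me^{-t/2}$ for all $s$ and all $t\ge0$.*
2. *Let $F$ be continuous with $F(s)\ge L(s)$ on $[0,N]$, and let $\theta\in[1,1+M^{-1/2}]$. The solution of $\dot\xi=F(t/\theta)\xi$ with $\xi(0)=e_0$ satisfies $|\xi(\theta N)|\ge3^N$.*

The proof is in Appendix B.

**Theorem 3.** *For every $p\in(0,1]$ and $\eta\in(0,1)$, there are constants $M$ and $C$ with the following property. Let $N\ge1$, $m=MN+1$, and $n=5m$, and let $H$ be constant with $I\preceq H\preceq nI$. Then there are a system with $n$ states, $m$ inputs, and Hurwitz $A$, a gain $K_0\in\mathcal K$, a speed $\alpha$, and a state $x_0\ne0$ such that:*

1. *$\|A\|$, $\|B\|$, $\|K_0\|$, $f_{K_0}$, $\alpha$, and $1/\alpha$ are at most $n^C$;*
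2. *$\|e^{A_{K(s)}t}\|\le1+\eta$ for all $s\in[0,N]$ and $t\ge0$;*
3. *the closed loop (2), (4) satisfies $|x(N)|\ge2^N|x_0|$.*

*Proof.* Choose $M$ with $\chi_M\le1+\eta/3$, and set $\delta=\min\{\eta/3,\,1/(8m)\}$. Define

$$A_0=L(0)+\delta\mathbf 1\mathbf 1^\top,\qquad B_0=I,\qquad k(s)=L(0)-L(s)=Ms^2I-2s\operatorname{diag}(j).$$

By the first claim of Lemma 2, Theorem 2 applies with $d=2$, $\tau=N$, and $\rho$ equal to a constant multiple of $m^2$. This proves the first claim. The matrix $A$ is Hurwitz because $A_0$ and $S$ are.

By (11), $F_{K(s)}=L(s)+\Delta(s)$ with $\|\Delta(s)-\delta\mathbf 1\mathbf 1^\top\|\le\delta$. Hence,

$$\|\Delta(s)\|\le\delta(m+1)\le1/4,\qquad\Delta(s)\ge0 .$$

The norm bound, Lemma 2, and (11) give $\|e^{A_{K(s)}t}\|\le(1+\eta/3)^2\le1+\eta$.

Finally, take $x_0=Ve_0$, so that $|x_0|\le3/2$. The entrywise bound, Lemma 2 with $\theta=1$, and (9) give $|x(N)|\ge3^N\ge2^N|x_0|$. ∎

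Since $|x(N)|^2-|x_0|^2\le2J_N\max_s\|A_{K(s)}\|$, the realized cost is exponential in $n$ as well. With $\kappa=n^C$, this gives the lower bound $\exp(\kappa^c)$ in Table I for large $\kappa$.

The effect does not require a finely tuned speed.

**Corollary 2.** *Let $p\in(0,1]$, $a>0$, and $H=I$. There is a constant $C$ such that, for every $N\ge2$, some system with at most $CN\ln N$ states and some $K_0\in\mathcal K$ have the following properties. The quantities $\|A\|$, $\|B\|$, and $f_{K_0}$ are at most $N^C$. For every $\alpha\in[N^{-a},N^a]$, the closed loop amplifies some initial state by at least $2^N$.*

*Proof.* Let $\alpha_0$ and $K(\cdot)$ be the speed and the flow of Theorem 3, with $\eta=1/2$. Replacing $(A,B)$ by $(\lambda A,\lambda B)$ leaves $E_K$ unchanged and divides $P_K$ and $Y_K$ by $\lambda$. At speed $\alpha$ and in the time variable $t'=\lambda t$, equation (9) becomes

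$$\frac{d\xi}{dt'}=F_{K(t'/\theta)}\,\xi,\qquad\theta=\frac{\alpha_0\lambda^{1+p}}{\alpha}.$$

By Lemma 2, amplification occurs whenever $\theta\in[1,1+M^{-1/2}]$. At most $C\ln N$ values of $\lambda$ therefore cover the given range of speeds. These values and their inverses are polynomially bounded.

Take the direct sum of the rescaled systems and of their initial gains. The flow remains block diagonal, so every block evolves independently. ∎

By Corollary 1, for $p=1$ the range of unsafe speeds cannot extend beyond powers of the problem size.

### B. Time-Varying Preconditioner

If $H$ may vary, four states suffice, and the exponent in Theorem 1 is attained up to a constant. We use a rotating matrix of the type introduced in [10]:

$$\Omega=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\Theta_0=\begin{bmatrix}-1&-5\\0&-1\end{bmatrix},\qquad\Theta(t)=e^{\Omega t}\Theta_0e^{-\Omega t}. \tag{13}$$

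Every $\Theta(t)$ is Hurwitz. However, $\Theta_0-\Omega$ has an eigenvector $v$ with eigenvalue $1$, so that $\xi(t)=e^te^{\Omega t}v$ solves $\dot\xi=\Theta(t)\xi$.

**Theorem 4.** *There are absolute constants $c$ and $C$ with the following property. Let $p=1$, $\eta\in(0,1/2]$, and $\varphi\ge C/\eta^2$. Then there are a system with $n=m=4$ and Hurwitz $A$, a gain $K_0\in\mathcal K$ with $f_{K_0}\le\varphi$, a speed $\alpha$, a time $\tau\ge c\eta^2\varphi$, a continuous preconditioner $H$, and a state $x_0\neq0$ such that, on $[0,\tau]$,*

$$\|H(t)-I\|\le\eta,\qquad Y_{K(t)}\succeq cI,\qquad|x(t)|=e^t|x_0| .$$

*Proof.* Let $\sigma=c_1\eta$ for a small absolute constant $c_1$, and let $\varepsilon=4/\varphi$. For large $C$, we have $\varepsilon\le\sigma^2$. Set

$$b=\sigma/\varepsilon,\qquad\nu=\varepsilon/\sigma^2,\qquad\alpha=\nu\varepsilon,\qquad\tau=1/(8\nu)=\sigma^2\varphi/32 .$$

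Consider the extension of $A_0=\Theta_0$, $B_0=[bI_2\;\;0]$ with $G=\Gamma=I_2$ and $\Omega$ from (13). Superscripts $\mathrm u$ and $\mathrm l$ denote the upper and lower two rows of a matrix. Let $K_0^{\mathrm u}=0$ and $K_0^{\mathrm l}=[0\;\;I_2]$.

With $\Psi=2\varepsilon E_KY_K$, the flow is $\dot K=-\nu H\Psi$. Put $k(t)=\Theta_0-\Theta(t)$. We first define $H$ as a function of $(t,K)$ by

$$H=\begin{bmatrix}I&h\\h^\top&I\end{bmatrix},\qquad h=-\big(\sigma\dot k(t)+\Psi^{\mathrm u}V\big)\big(\Psi^{\mathrm l}V\big)^{-1}.$$

Since $b\nu\sigma=1$, this choice gives $b\dot K^{\mathrm u}V=\dot k$. Hence, $bK^{\mathrm u}V=k(t)$ and $F_{K(t)}=\Theta(t)$ as long as the solution exists.

Suppose that $\|K-K_0\|\le1/2$ and $\|h\|\le1/2$ on an initial subinterval of $[0,\tau]$. Lemma 1 applies there with an absolute $\rho$. Because $(1+b)\varepsilon\le2\sigma$, it gives $\Psi=[0\;\;K_2]+O(\sigma)$. For small $c_1$, the following estimates hold in turn.

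- The matrix $\Psi^{\mathrm l}V=K_2^{\mathrm l}+O(\sigma)$ has an inverse of norm at most $4$.
- We have $\|\dot K\|\le3\nu$, so that $\|K-K_0\|\le3/8$.
- We have $\dot K_1=O(\nu\sigma)$ and $K_1(0)=0$, so that $K_1=O(\sigma)$.
- Since $1/b\le\sigma$, we have $K_2^{\mathrm u}=k/b-K_1^{\mathrm u}=O(\sigma)$. Thus, $\Psi^{\mathrm u}=O(\sigma)$ and $\|h\|=O(\sigma)\le\eta/2$.

At $t=0$, the first and last estimates hold directly. By continuity, the solution exists and satisfies all four estimates on $[0,\tau]$. Evaluating $H$ along this solution defines a continuous function of time, for which $K(t)$ solves (2). By (9) and (13), the state $x_0=Vv$ gives $|x(t)|=e^t|x_0|$.

The second claim of Lemma 1 gives $f_{K_0}\le2\operatorname{tr}Y_{K_0}\le4/\varepsilon=\varphi$. Finally, $T$ and $T^{-1}$ are bounded, and $S=\omega\Omega-2\varepsilon I$. The singular values of $e^{A_Kt}$ are therefore bounded below by an absolute constant for $t\in[0,1]$. This implies $Y_K\succeq cI$. ∎

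In this example, $\Lambda\le\varphi/c$, while $J_\tau/(x_0^\top P_{K_0}x_0)\ge(e^{2\tau}-1)/(2\varphi)$. Hence, the exponent $\Lambda/4$ in (5) cannot be replaced by any function that is $o(\Lambda)$.

## VI. Divergence on Time-Varying Problems

Online adaptation is most useful when the problem changes. This section shows that the loss can then be permanent. Let $\xi,w,u\in\mathbb R^2$, and consider

$$\dot\xi=-\xi+u+D_1(t)w,\qquad\dot w=-w, \tag{14}$$

with running cost $|\xi-D_2(t)w|^2+|w|^2+|u|^2$. The flow (2) with $H=I$ is evaluated at each time on the exact frozen problem.

The plant is stable without control, and only its disturbance and reference couplings vary. A gain $K=[K_1\;\;K_2]$ stabilizes the frozen system exactly when $F=-I-K_1$ is Hurwitz. The optimal value of $K_1$ is constant.

**Theorem 5.** *Let $\alpha>0$.*

1. *For $p=0$, all bounded continuous $D_1,D_2$, and every stabilizing $K_0$, the gain stays bounded and every state trajectory decays exponentially.*
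2. *For $p=1$, there are smooth periodic $D_1,D_2$ and a periodic solution $K(t)$ of the flow such that every $K(t)$ is stabilizing and some nonzero state trajectory satisfies $|x(t)|=e^t|x_0|$ for all $t\ge0$.*

*Proof.* Partition $P_K$, $Y_K$, and $E_K=[E_1\;\;E_2]$ according to $x=(\xi,w)$. The block $P_{11}$ and $E_1=K_1-P_{11}$ depend only on $K_1$, and $E_2=K_2-P_{12}$. Equation (1) gives $Y_{22}=I/2$ and

$$(I-F^\top)P_{12}=P_{11}D_1-D_2+E_1^\top K_2,\qquad(I-F)Y_{12}=\tfrac12(D_1-K_2). \tag{15}$$

For $p=0$, the equation $\dot K_1=-2\alpha E_1$ is the natural gradient flow of the fixed system $(-I,I)$. By (3) and LaSalle's principle, $K_1$ converges to the optimal gain and $E_1\to0$. By (15), $K_2$ then satisfies a linear equation with bounded forcing whose coefficient matrix tends to $-2\alpha I$. Hence, $K_2$ is bounded. Since $F(t)$ converges to a Hurwitz matrix and $w$ decays exponentially, so does $\xi$.

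For $p=1$, we first construct the values at $t=0$. Take $K_1=-I-\Theta_0$ and impose $D_1-K_2=I-\Theta_0$. This fixes $E_1$ and $Y_K$, with $Y_{12}=I/2$. The flow then satisfies

$$\dot K_2=-\alpha(E_1+E_2),\qquad\dot K_1-\dot K_2=-\alpha E_1(2Y_{11}-I).$$

Define $K_2$, and with it $D_1$, by

$$\Omega K_2=\Omega K_1-K_1\Omega+\alpha E_1(2Y_{11}-I).$$

By (15), $E_2$ can be given any value through $D_2$. Choose $D_2$ such that $-\alpha(E_1+E_2)=\Omega K_2$. At $t=0$, we obtain

$$\dot K_1=\Omega K_1-K_1\Omega,\qquad\dot K_2=\Omega K_2 . \tag{16}$$

Now let $D_i(t)=e^{\Omega t}D_i(0)$. The frozen problem at time $t$ arises from that at time zero by rotating $\xi$ and $u$ through $e^{\Omega t}$. The gradient is equivariant under orthogonal changes of coordinates. By (16),

$$K_1(t)=e^{\Omega t}K_1(0)e^{-\Omega t},\qquad K_2(t)=e^{\Omega t}K_2(0)$$

therefore solves the flow for all $t$, with $F(t)=\Theta(t)$. For $w(0)=0$ and $\xi(0)=v$, we obtain $\xi(t)=e^te^{\Omega t}v$. ∎

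## VII. Discussion

The gradient flow decreases the trace of $P_K$. The natural gradient flow, PI, and the Riccati flow started at $P_{K_0}$ decrease their value matrices in the semidefinite order. This second property bounds the realized cost at every speed, whether or not the gain is continuous. Theorem 3 shows that the first property cannot replace it, even when all applied gains are nearly contractive.

The safe flow is available from the same data. The IRL policy evaluation in [1] returns $B^\top P_K$ and hence $E_K$. Under the CL parameterization, it suffices to omit the Gramian factor from the projected gradient.

The results have the following limits.

- The lower bounds are worst-case constructions with uncontrollable modes. By continuous dependence on a finite horizon, the amplification in Theorems 3 and 4 persists, up to a factor of two, on an open set of plants that includes controllable ones. We do not estimate the size of this set.
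- Theorem 3 uses a number of inputs proportional to $n$. For constant preconditioners, the exact exponent and the worst case for a fixed number of inputs remain open.
- The preconditioner in Theorem 4 is designed for the example. It is not claimed to arise from data collected along the closed-loop trajectory.
- Theorem 5 exhibits one periodic gain trajectory and does not assert that it is attracting.

## VIII. Conclusion

On extended plants, policy gradient flows reproduce arbitrary schedules of stabilizing gains. Their closed-loop transients can be exponential in the problem size, and on time-varying problems the state can diverge. Within the family (2), $p=0$ is the only exponent for which the realized cost admits a polynomial bound that holds at all speeds.

## Appendix

### A. Proof of Lemma 1

Write $F=F_K$. For small $\varepsilon$, every matrix $X$ and every $F'$ with $\|F'\|\le\rho$ satisfy

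$$\|XS+F'X\|\ge\big(\omega-\varepsilon\rho(1+\rho^2)-\rho\big)\|X\|\ge\tfrac\omega2\|X\| . \tag{17}$$

Hence, $XS-FX=-B_0K_2$ has a unique solution, and $\|X\|\le2\rho\varepsilon$. Since $A_KU=US-VB_0K_2$, we obtain $A_K(U+VX)=(U+VX)S$. The matrix $T$ is invertible, and the block rows of $T^{-1}$ are

$$T_1=[I\;\;0]-XT_2,\qquad T_2=[-G\;\;I].$$

This proves the first claim.

Insert

$$e^{A_Kt}=Ve^{Ft}T_1+(U+VX)e^{St}T_2$$

into $Y_K=\int_0^\infty e^{A_Kt}e^{A_K^\top t}dt$. The terms containing $e^{Ft}$ have integrals of norm $\rho^{O(1)}$. Since $T_2T_2^\top=\Sigma$, equation (8) shows that the remaining term is $(U+VX)\Gamma(U+VX)^\top/(2\varepsilon)$. The bound on $X$ gives the second claim.

Next, let $\Pi_1=V^\top P_KV$ and $\Pi_2=V^\top P_K(U+VX)$. By (1),

$$F^\top\Pi_1+\Pi_1F=-V^\top(I+K^\top K)V,$$

$$F^\top\Pi_2+\Pi_2S=-V^\top(I+K^\top K)(U+VX).$$

Thus, $\|\Pi_1\|\le\rho^{O(1)}$, and (17) gives $\|\Pi_2\|\le\varepsilon\rho^{O(1)}$. Because $B=VB_0$,

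$$E_K=K-B_0^\top[\Pi_1\;\;\Pi_2]\,T^{-1},\qquad(E_K-K)U=-B_0^\top(\Pi_2-\Pi_1X).$$

It follows that $\|E_K\|\le(1+\|B_0\|)\rho^{O(1)}$ and $\|(E_K-K)U\|\le\|B_0\|\,\varepsilon\rho^{O(1)}$.

For positive semidefinite matrices and $p\in(0,1]$, one has $\|W_1^p-W_2^p\|\le\|W_1-W_2\|^p$ [15, Th. X.1.1]. The second claim therefore yields $\|(2\varepsilon Y_K)^p-U\Gamma^pU^\top\|\le\varepsilon^p\rho^{O(1)}$. The matrix in (10) equals

$$E_K\big((2\varepsilon Y_K)^p-U\Gamma^pU^\top\big)+(E_K-K)U\Gamma^pU^\top,$$

which proves the third claim. ∎

### B. Proof of Lemma 2

Let $a=1+\ln M$ and $\mathcal W=\{j:|j-Ms|\le\sqrt{aM}\}$. Define $W=\operatorname{diag}(w_j)$ with $w_0=1$ and

$$\frac{w_j}{w_{j-1}}=\begin{cases}1-a/M,&\text{if }j\in\mathcal W\text{ or }j-1\in\mathcal W,\\1,&\text{otherwise.}\end{cases}$$

The condition number of $W$ is at most

$$\chi_M=(1-a/M)^{-(2\sqrt{aM}+2)},$$

which tends to one as $M\to\infty$.

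The subdiagonal entries of $WL(s)W^{-1}$ equal $M-a$ on links that touch $\mathcal W$, and $M$ elsewhere. Consider the symmetric part of this matrix. In a row $j\in\mathcal W$, the diagonal entry plus the off-diagonal sum is at most $\ln M-M+(M-a)=-1$. In a row $j\notin\mathcal W$, it is at most $\ln M-M-a+M=-1$. By Gershgorin's theorem, the symmetric part is at most $-I$. Since $\|W\Delta W^{-1}\|\le1/2$, the first claim follows.

For the second claim, note that $L(s)$ has nonnegative off-diagonal entries. By the comparison principle for positive systems, it suffices to treat $F=L$, and the solution is nonnegative. Fix $i\in\{0,\dots,N-1\}$. Applying variation of constants $M$ times along the chain and discarding nonnegative terms gives

$$\xi_{M(i+1)}(\theta(i+1))\ge g\,\xi_{Mi}(\theta i),$$

where

$$g=e^{(\ln M-M)\theta}M^M\int_{0<t_1<\dots<t_M<\theta}\exp\Big(-\frac1M\int_0^\theta\big(\ell(t)-Mt/\theta\big)^2dt\Big)\,dt_1\cdots dt_M$$

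and $\ell(t)$ counts the points $t_1,\dots,t_M$ in $[0,t]$.

The simplex has volume $\theta^M/M!$. Under the uniform distribution on it, $\ell(t)$ is binomial with mean $Mt/\theta$ and variance at most $M/4$. Jensen's inequality and $M!\le e\sqrt M(M/e)^M$ give

$$g\ge e^{(\ln M-M-1/4)\theta}\,\frac{(M\theta)^M}{M!}\ge\frac{e^{(\ln M-1/4)\theta}\,e^{-M(\theta-1-\ln\theta)}}{e\sqrt M}.$$

Finally, $\theta-1-\ln\theta\le(\theta-1)^2/2\le1/(2M)$. Thus, $g\ge e^{-7/4}\sqrt M\ge3$. Iterating over $i$ proves the claim. ∎
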